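\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\begin{document}
\title{A short proof of the variable selection consistency of the Dantzig selector for Cox's model, with the sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the thresholded Dantzig selector recovers the support of a sparse, high-dimensional parameter in Cox's model. An elementary inequality for the score reduces the problem to a linear inequality for the $l_1$ error, with no localization and no preliminary bound on the estimator. Fujimori (2017) stated this result with the threshold equal to the tuning parameter $\gamma_n$. In that form it is false in general. For sparsity $S$ and limiting compatibility factor $\kappa$, we show that the threshold $c\gamma_n$ is consistent in every model if and only if $c\ge 2S/\kappa^2$. The asymptotic normality of the refitted estimator and of the Breslow estimator is also proved.
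\end{abstract}

\section{Introduction}
Inference in the proportional hazards model of \citet{cox} rests on the partial likelihood. For a fixed number $p$ of covariates, \citet{ag} developed its large sample theory by martingale methods, together with that of the Breslow estimator.

When $p\gg n$ and only $S$ coefficients are nonzero, one may penalize the partial likelihood, as in \citet{bradic} and \citet{huang}. One may also use the Dantzig selector of \citet{ct}, which \citet{afl} adapted to this model. \citet{fn} bounded its $l_1$ error by a multiple of the tuning parameter $\gamma_n$. The main theorem of \citet[Theorem 3.2]{fuji} states that, with probability tending to one, the coordinates exceeding $\gamma_n$ in absolute value form the true support. Limit theorems for the refitted estimators are deduced from it. However, its proof passes from an error of order $\gamma_n$ to an error of at most $\gamma_n$. This step cannot be repaired, because the statement is false in general.

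Our purpose is to give a simple proof of this theorem in the whole range where it is true. Let $\kappa$ be the limiting compatibility factor. We prove selection consistency for every threshold $\tau_n\to0$ with $\tau_n\ge 2S\gamma_n/\kappa^2$, for example $\tau_n=\sqrt{\gamma_n}$, and we show that the constant cannot be lowered. Thus the original choice $\tau_n=\gamma_n$ is valid if $\kappa^2\ge2S$, and has a counterexample for every pair with $\kappa^2<2S$.

The simplification concerns the nonlinearity of the score. \citet[Lemma 3.2]{huang}, sharpening \citet{hp}, compare the increment of the score with the Hessian up to a factor that is exponential in the unknown error. That error must therefore be controlled first. \citet{fn} use an a priori bound, which costs a factor exponential in $\|\beta_0\|_1$. \citet{huang} and, recently, \citet[Theorem 3.3]{nishi} localize by convexity. We instead write the increment as a symmetrized Kullback--Leibler divergence and apply $e^x\ge1+x$. The resulting factor is \emph{linear} in the error, so we can solve for the error at once. The same computation gives the existence and consistency of the refitted estimator. We need no Orlicz norms, no convergence uniform in the parameter, and no limit of the Hessian at random points.

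Several ingredients are known. Bounds of the form of Lemma \ref{key} are familiar for self-concordant functions \citep{nesterov} and in logistic models \citep{bach,faury}; we give a direct proof for the partial likelihood. Lemma \ref{prob} is a version of Lemmas 4.1 and 4.2 of \citet{fn}, proved here by the standard exponential supermartingale method (cf.\ Lemma 3.3 of \citealp{huang}). The cone argument and the idea of refitting come from \citet{ct}, and thresholding above an error bound is standard \citep{lounici}. Our counterexample uses a limiting linear program, as \citet{dl} do for linear regression.

Section 2 describes the model and proves the one probability estimate needed for selection. Section 3 treats the regression parameter: the selection theorem is proved in Sections 3.2 and 3.3, the refitted estimator is studied in Section 3.4, and the boundary case and the counterexample are in Section 3.5. Section 4 treats the Breslow estimator.

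We write $\|v\|_q$ for the $l_q$ norm of a vector, $v^j$ for its coordinates, and $v^{\otimes2}=vv^T$. For a matrix, $\|A\|_\infty$ is the largest absolute value of an entry. Restrictions to an index set $T$ are written $v_T$ and $A_{T,T}$. ``With high probability'' means with probability tending to one.

\section{Preliminaries}
\subsection{Model setup}
Individual $i=1,\dots,n$ has an observed time $X_i$, a failure indicator $D_i$ and a predictable covariate process $Z_i(t)\in\mathbb R^p$, $t\in[0,1]$, where $p=p_n\ge2$. Put $N_i(t)=1_{\{X_i\le t,\,D_i=1\}}$ and $Y_i(t)=1_{\{X_i\ge t\}}$. The $N_i$ have no common jumps, and
\[
M_i(t):=N_i(t)-\int_0^t\lambda_i(s)\,ds,\qquad \lambda_i(t):=Y_i(t)e^{\beta_0^TZ_i(t)}\lambda_0(t),
\]
are martingales in a common filtration. The support $T_0:=\{j:\beta_0^j\ne0\}$ has a fixed size $S\ge1$. Let $\bar N=\sum_iN_i$, $\bar M=\sum_iM_i$ and $\Lambda_0(t)=\int_0^t\lambda_0(s)\,ds$.

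For $l=0,1,2$, put $S_n^{(l)}(\beta,t):=\sum_iZ_i(t)^{\otimes l}Y_i(t)e^{\beta^TZ_i(t)}$. The weights
\[
w_i(\beta,t):=Y_i(t)e^{\beta^TZ_i(t)}/S_n^{(0)}(\beta,t)
\]
form a probability distribution on the risk set. Let $\bar Z(\beta,t)$ and $V(\beta,t)$ be the mean and the covariance matrix of the $Z_i(t)$ under this distribution. We set $w_i$, $\bar Z$ and $V$ to zero if the risk set is empty. \emph{An omitted argument $\beta$ always means $\beta_0$.} The normalized log partial likelihood
\[
l_n(\beta):=\frac1n\sum_i\int_0^1\{\beta^TZ_i(t)-\log S_n^{(0)}(\beta,t)\}\,dN_i(t)
\]
has gradient and negative Hessian
\[
U_n(\beta)=\frac1n\sum_i\int_0^1\{Z_i(t)-\bar Z(\beta,t)\}\,dN_i(t),\quad
J_n(\beta)=\frac1n\int_0^1V(\beta,t)\,d\bar N(t).
\]
Since $\lambda_i$ is proportional to $w_i$, we have
\begin{equation}\label{centre}
\sum_i(Z_i-\bar Z)\lambda_i=0,\quad\text{and hence}\quad
U_n(\beta_0)=\frac1n\sum_i\int_0^1(Z_i-\bar Z)\,dM_i.
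\end{equation}

\subsection{Regularity conditions and the matrix condition}
The following two assumptions are in force throughout.

\begin{assumption}\label{reg}
\begin{description}
\item[$(i)$] For a constant $C>0$, $\min_{j\in T_0}|\beta_0^j|\ge C$.
\item[$(ii)$] For a constant $K>0$, $\|Z_i(t)\|_\infty\le K$ for all $i$ and $t$.
\item[$(iii)$] $\Lambda_0(1)<\infty$.
\item[$(iv)$] There are deterministic functions $s_n^{(l)}$, $l=0,1,2$, such that
\[
\sup_t\|n^{-1}S_n^{(l)}(\beta_0,t)-s_n^{(l)}(t)\|_\infty\to^p0,\qquad
\limsup_n\sup_t\|s_n^{(l)}(t)\|_\infty<\infty,
\]
and $\liminf_n\inf_ts_n^{(0)}(t)>0$.
\item[$(v)$] The tuning parameter $\gamma_n>0$ satisfies $\gamma_n\to0$ and $n\gamma_n^2/\log p_n\to\infty$.
\end{description}
\end{assumption}

Define the information matrix by
\[
I_n:=\int_0^1F_n(t)\lambda_0(t)\,dt,\qquad F_n:=s_n^{(2)}-(s_n^{(1)})^{\otimes2}/s_n^{(0)},
\]
and its squared compatibility factor by
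\[
\kappa_n^2:=\inf_{0\ne h\in C_{T_0}}\frac{S\,h^TI_nh}{\|h_{T_0}\|_1^2},\qquad
C_{T_0}:=\{h:\|h_{T_0^c}\|_1\le\|h_{T_0}\|_1\}.
\]

\begin{assumption}\label{mat}
$\kappa^2:=\liminf_n\kappa_n^2>0$.
\end{assumption}

\begin{rem}\label{reading}\upshape
Conditions $(i)$--$(iv)$ and Assumption \ref{mat} are among those of \citet{fuji}. That paper displays only the order $\gamma_n=O(n^{-\alpha}\log p_n)$, where $\log p_n=O(n^\zeta)$ and $0<\zeta<\alpha\le1/2$. The error bound it quotes is for $\gamma_n$ equal to a constant times $n^{-\alpha}\log(1+p_n)$ \citep[Lemma 4.1]{fn}. This choice satisfies $(v)$ when $p_n\gg n$.

That paper also imposes $(iv)$ uniformly in $\beta$, which must be understood on a bounded set. Over all of $\mathbb R^p$, the boundedness of $S_n^{(0)}(\beta,t)$ would force $Y_iZ_i\equiv0$ for all $i$ with high probability. Then $\|I_n\|_\infty\to0$, contradicting Assumption \ref{mat}.
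\end{rem}

Randomness enters the selection problem only through
\[
\delta_n:=\|U_n(\beta_0)\|_\infty,\qquad \epsilon_n:=\|J_n(\beta_0)-I_n\|_\infty .
\]

\begin{lem}\label{prob}
It holds that $\delta_n=o_p(\gamma_n)$ and $\epsilon_n=o_p(1)$.
\end{lem}
\begin{proof}
Let $L=\sum_i\int a_i\,dM_i$ with predictable $|a_i|\le1$, and let $|\theta|\le1/2$. The stochastic exponential
$e^{\theta L(t)}\prod_{s\le t}(1+\theta\Delta L(s))e^{-\theta\Delta L(s)}$
is a positive local martingale, so its mean is at most one. There are at most $n$ jumps, and $(1+y)e^{-y}\ge e^{-y^2}$ for $|y|\le1/2$. Hence $Ee^{\theta L(1)}\le e^{n\theta^2}$. Markov's inequality with $\theta=\pm x/2$ gives
\begin{equation}\label{tail}
P(|L(1)|>nx)\le2e^{-nx^2/4},\qquad 0<x\le1.
\end{equation}
By \eqref{centre}, for each $\eta>0$ and large $n$,
\[
P(\delta_n>2K\eta\gamma_n)\le2p_ne^{-n\eta^2\gamma_n^2/4}\to0.
\]
Next, write
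\[
J_n(\beta_0)-I_n=\frac1n\int_0^1V\,d\bar M+\int_0^1(n^{-1}S_n^{(0)}V-F_n)\lambda_0\,dt.
\]
As $\|V\|_\infty\le K^2$, the norm of the first term exceeds $K^2\gamma_n$ with probability at most $2p_n^2e^{-n\gamma_n^2/4}\to0$, by \eqref{tail}. For the second term, note that $S_n^{(0)}V=S_n^{(2)}-(S_n^{(1)})^{\otimes2}/S_n^{(0)}$. Condition $(iv)$ therefore gives
\begin{equation}\label{unif}
\sup_t\|n^{-1}S_n^{(0)}(t)V(t)-F_n(t)\|_\infty\to^p0,
\end{equation}
and $(iii)$ completes the proof.
\end{proof}

\section{Estimation of the regression parameter}
\subsection{The Dantzig selector}
The Dantzig selector is any measurable choice of
\[
\hat\beta_n\in\mathop{\rm arg\,min}\{\|\beta\|_1:\ \|U_n(\beta)\|_\infty\le\gamma_n\}.
\]
The feasible set is closed, so a minimizer exists whenever this set is nonempty. Here and below, an estimator is set to zero when it does not exist.

\subsection{The $l_q$ consistency}
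The next inequality is the basis of the paper. It holds for every sample, however large $h$ is.

\begin{lem}\label{key}
For every $h\in\mathbb R^p$,
\[
h^TJ_n(\beta_0)h\le(1+2K\|h\|_1)\;h^T\{U_n(\beta_0)-U_n(\beta_0+h)\}.
\]
\end{lem}
\begin{proof}
Fix a failure time $t$. Replacing $\beta_0$ by $\beta_0+h$ turns $w_i$ into $w_ie^{b_i}$, where
\begin{equation}\label{tilt}
b_i:=h^TZ_i-\log\sum_kw_ke^{h^TZ_k},\qquad |b_i|\le2K\|h\|_1.
\end{equation}
From $e^{|b|}\ge1+|b|$ we get $b(e^b-1)\ge b^2/(1+|b|)$ for all real $b$. Since $b_i-h^TZ_i$ does not depend on $i$ and $\sum_iw_i(e^{b_i}-1)=0$,
\[
h^T\{\bar Z(\beta_0+h,t)-\bar Z\}=\sum_iw_ib_i(e^{b_i}-1)
\ge\frac{\sum_iw_ib_i^2}{1+2K\|h\|_1}\ge\frac{h^TVh}{1+2K\|h\|_1}.
\]
The last step holds because $h^TVh$ is the variance of the $b_i$ under the weights $w_i$. Now integrate with respect to $d\bar N/n$.
\end{proof}

Put
\[
r_n:=\frac{\gamma_n+\delta_n}{\kappa_n^2/(4S)-\epsilon_n-4K\gamma_n},
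\]
and let $\Omega_n$ be the event that $\delta_n\le\gamma_n$ and the denominator is positive. By Lemma \ref{prob},
\begin{equation}\label{radius}
P(\Omega_n)\to1,\qquad r_n\le\{4S/\kappa^2+o_p(1)\}\gamma_n.
\end{equation}

\begin{thm}\label{rate}
On $\Omega_n$, every $h\in C_{T_0}$ such that
\begin{equation}\label{root}
-h^TU_n(\beta_0+h)\le\gamma_n\|h\|_1
\end{equation}
satisfies $\|h\|_1\le r_n$. In particular, on $\Omega_n$,
\[
\|\hat\beta_n-\beta_0\|_q\le r_n\quad(1\le q\le\infty),\qquad
\|(\hat\beta_n)_{T_0^c}\|_1\le r_n/2.
\]
\end{thm}
\begin{proof}
We may suppose that $h\ne0$. Since $\|h\|_1\le2\|h_{T_0}\|_1$, the definition of $\kappa_n$, Lemma \ref{key} and \eqref{root} give
\[
\Bigl(\frac{\kappa_n^2}{4S}-\epsilon_n\Bigr)\|h\|_1
\le\frac{h^TJ_n(\beta_0)h}{\|h\|_1}
\le(1+2K\|h\|_1)(\gamma_n+\delta_n).
\]
This inequality is linear in $\|h\|_1$, and solving it yields $\|h\|_1\le r_n$.

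The vector $h=\hat\beta_n-\beta_0$ satisfies \eqref{root} because $\hat\beta_n$ is feasible. On $\Omega_n$ the point $\beta_0$ is feasible too, so
\begin{equation}\label{cone}
\|h_{T_0^c}\|_1-\|h_{T_0}\|_1\le\|\hat\beta_n\|_1-\|\beta_0\|_1\le0.
\end{equation}
Thus $h\in C_{T_0}$, and $2\|h_{T_0^c}\|_1\le\|h\|_1\le r_n$.
\end{proof}

\subsection{The variable selection consistency}
Given a threshold $\tau_n$, we estimate the support by
\[
\hat T_n:=\{j:|\hat\beta_n^j|>\tau_n\}.
\]

\begin{thm}\label{selection}
Under Assumptions \ref{reg} and \ref{mat}, if $\tau_n\to0$ and $\liminf_n\tau_n/\gamma_n>2S/\kappa^2$, then
\[
\lim_{n\to\infty}P(\hat T_n=T_0)=1.
\]
\end{thm}
\begin{proof}
By \eqref{radius}, with high probability $\Omega_n$ occurs and $r_n/2<\tau_n<C-r_n$. Theorem \ref{rate} then gives $|\hat\beta_n^j|\le r_n/2<\tau_n$ for all $j\notin T_0$, and $|\hat\beta_n^j|\ge C-r_n>\tau_n$ for all $j\in T_0$.
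\end{proof}

The choice $\tau_n=\sqrt{\gamma_n}$ always qualifies, and requires no knowledge of $S$ or $\kappa$.

\subsection{The maximum partial likelihood estimator on the selected set}
In this subsection and in Section 4, $\tau_n$ is any threshold for which $P(\hat T_n=T_0)\to1$. Let $\hat\beta_n^{(2)}$ be any measurable solution of
\begin{equation}\label{refit}
U_n(\beta)_{\hat T_n}=0,\qquad\beta_{\hat T_n^c}=0.
\end{equation}

\begin{thm}\label{cons}
With high probability, \eqref{refit} has a solution and every solution is within $l_1$ distance $r_n$ of $\beta_0$. In particular, $\|\hat\beta_n^{(2)}-\beta_0\|_1\to^p0$.
\end{thm}
\begin{proof}
Work on $\Omega_n\cap\{\hat T_n=T_0\}$. If $h$ is supported on $T_0$ and $\|h\|_1>r_n$, then $h^TU_n(\beta_0+h)<0$ by Theorem \ref{rate}. So there is no solution outside the ball $\|h\|_1\le r_n$, and outside this ball $l_n(\beta_0+h)$ decreases along rays. Hence $l_n$ attains its maximum over the vectors supported on $T_0$, and a maximizer solves \eqref{refit}.
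\end{proof}

The weights in \eqref{tilt} also linearize the score.

\begin{lem}\label{linear}
If $2K\|h\|_1\le1$, then
\[
\|U_n(\beta_0+h)-U_n(\beta_0)+I_nh\|_\infty\le(\epsilon_n+8K^3\|h\|_1)\|h\|_1.
\]
\end{lem}
\begin{proof}
At a failure time $t$ we have $\sum_iw_i(1+b_i)(Z_i-\bar Z)=Vh$, so
\[
\bar Z(\beta_0+h,t)-\bar Z-Vh=\sum_iw_i(e^{b_i}-1-b_i)(Z_i-\bar Z).
\]
As $0\le e^b-1-b\le b^2$ for $|b|\le1$, the right-hand side has $l_\infty$ norm at most $8K^3\|h\|_1^2$. Integrate with respect to $d\bar N/n$, whose total mass is at most one, and replace $J_n(\beta_0)$ by $I_n$.
\end{proof}

For the limit distributions we suppose, as in \citet{fuji}, that
\[
s^{(0)}:=s_n^{(0)},\qquad s^{(1)}:=(s_n^{(1)})_{T_0},\qquad s^{(2)}:=(s_n^{(2)})_{T_0,T_0}
\]
do not depend on $n$. Then neither does
\[
\mathcal I:=(I_n)_{T_0,T_0}=\int_0^1\Bigl\{\frac{s^{(2)}}{s^{(0)}}-\Bigl(\frac{s^{(1)}}{s^{(0)}}\Bigr)^{\otimes2}\Bigr\}s^{(0)}\lambda_0\,dt,
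\]
which is positive definite by Assumption \ref{mat}. (The factor $s^{(0)}$ is missing from the corresponding display in that paper.) We use the following case of Rebolledo's central limit theorem; see \citet[Theorem I.2]{ag}.

\begin{fact}\label{clt}
Let $H_{ni}$ be predictable $\mathbb R^k$-valued processes bounded by a common constant. Suppose that $n^{-1}\sum_i\int_0^tH_{ni}^{\otimes2}\lambda_i\,ds\to^p\Gamma(t)$ for every $t$, where $\Gamma$ is deterministic and continuous. Then $n^{-1/2}\sum_i\int_0^\cdot H_{ni}\,dM_i$ converges weakly in $D[0,1]^k$ to a continuous centered Gaussian martingale with covariance matrix $\Gamma(t)$ at time $t$.
\end{fact}

\begin{thm}\label{normal}
It holds that
\[
\sqrt n(\hat\beta_n^{(2)}-\beta_0)_{T_0}1_{\{\hat T_n=T_0\}}
=\mathcal I^{-1}\sqrt n\,U_n(\beta_0)_{T_0}+o_p(1)\to^dN(0,\mathcal I^{-1}).
\]
\end{thm}
\begin{proof}
Take $H_{ni}=(Z_i-\bar Z)_{T_0}$, for which $\sum_iH_{ni}^{\otimes2}\lambda_i=S_n^{(0)}V_{T_0,T_0}\lambda_0$. By \eqref{centre}, \eqref{unif} and Fact \ref{clt}, $\sqrt n\,U_n(\beta_0)_{T_0}\to^dN(0,\mathcal I)$.

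Put $h=\hat\beta_n^{(2)}-\beta_0$. By Theorem \ref{cons} and Lemma \ref{linear}, with high probability $h$ is supported on $T_0$ and
\[
\mathcal Ih_{T_0}=U_n(\beta_0)_{T_0}+o_p(1)\|h\|_1.
\]
Since $\mathcal I$ is invertible, this gives first $\|h\|_1=O_p(n^{-1/2})$ and then the assertion.
\end{proof}

\subsection{The sharpness of the threshold}
We now settle the thresholds $c\gamma_n$ not covered by Theorem \ref{selection}.

\begin{thm}\label{sharp}
\begin{description}
\item[$(i)$] The conclusion of Theorem \ref{selection} holds whenever $\tau_n\to0$ and $\tau_n\ge2S\gamma_n/\kappa^2$ for large $n$.
\item[$(ii)$] Let $S\ge1$, $\kappa>0$ and $0<c<2S/\kappa^2$, and let $p_n>S$ and $\gamma_n$ satisfy Assumption \ref{reg} $(v)$. There is a model with i.i.d.\ individuals which satisfies Assumptions \ref{reg} and \ref{mat} with these $S$ and $\kappa$, and in which $P(\hat T_n=T_0)\to0$ for $\tau_n=c\gamma_n$.
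\end{description}
\end{thm}
\begin{proof}
$(i)$ Move one nonzero coordinate of $\beta_0$ towards zero by $\gamma_n/(2K^2)$. Since $\|J_n(\beta)\|_\infty\le K^2$ for all $\beta$, the new point is feasible when $\delta_n\le\gamma_n/2$. So, with high probability, the final zero in \eqref{cone} can be replaced by $-\gamma_n/(2K^2)$, and \eqref{radius} gives
\[
\|(\hat\beta_n)_{T_0^c}\|_1\le r_n/2-\gamma_n/(4K^2)<2S\gamma_n/\kappa^2.
\]
The coordinates in $T_0$ are treated as before.

$(ii)$ \emph{The information matrix.} Let $d=S+1$, $0<\rho<1$ and $0<\eta<\rho(1-\rho)$. In $\mathbb R^d$, let $\mathbf 1$ be the vector of ones, and put
\[
e=(1,\dots,1,0)^T,\quad\sigma=(1,\dots,1,-1)^T,\quad v=(1/S,\dots,1/S,-\rho)^T,
\]
\[
G=a(vv^T+\eta\,\mathrm{Id}),\qquad a=\frac{S}{\kappa^2(1+\eta S)}.
\]
The vector $\mu:=G\mathbf 1=a\{(1-\rho)v+\eta\mathbf 1\}$ has nonzero coordinates with signs $\sigma$. Moreover,
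\[
-(G\sigma)^d=a\{\rho(1+\rho)+\eta\}\to2S/\kappa^2\qquad\text{as }\rho\uparrow1.
\]
Fix $\rho$ and $\eta$ so that $-(G\sigma)^d>c$. We construct a model whose information matrix is $G^{-1}$ bordered by zeros.

\emph{The model.} Let $\xi$ be uniform on $\{-1,1\}^d$. Given $\xi$, let the survival time be exponential with rate $\exp(\xi^1)$, and censor it at time $2$. This is a Cox model with covariate $\xi$ and $\lambda_0=1$. Reweighting by a positive function of $\xi^1$ leaves the coordinates of $\xi$ independent and nondegenerate. Hence the information matrix $\Sigma$ of this model is diagonal and positive definite.

Let $Q$ be an orthogonal matrix whose first column is a positive multiple of $G^{-1/2}e$, and let $A=G^{-1/2}Q\Sigma^{-1/2}$. Then $A\Sigma A^T=G^{-1}$, and $b\,e^TA\xi=\xi^1$ for some constant $b>0$. Take $Z=A\xi$ and $\beta_0=be$, both padded with zeros to length $p_n$, and draw $n$ independent individuals. The covariate takes finitely many values, so Assumption \ref{reg} $(iv)$ follows from the Glivenko--Cantelli theorem, with $s_n^{(l)}=E[S_n^{(l)}]/n$. Conditions $(i)$--$(iii)$ are clear, and $I_n$ has the required form.

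The padded coordinates affect neither $h^TI_nh$ nor $U_n$, and they vanish in $\hat\beta_n$ by minimality. So we work in $\mathbb R^d$. For $h\in\mathbb R^d$, let $f=(\pm1,\dots,\pm1,0)^T$ carry the signs of $h_{T_0}$. By the Cauchy--Schwarz inequality,
\[
\|h_{T_0}\|_1^2=(f^Th)^2\le(f^TGf)(h^TG^{-1}h)\le(S/\kappa^2)\,h^TG^{-1}h.
\]
Equality holds at $h=Ge=a(v+\eta e)\in C_{T_0}$. Thus $\kappa_n=\kappa$.

\emph{The limit of the selector.} By Lemmas \ref{prob} and \ref{linear},
\[
\gamma_n^{-1}U_n(\beta_0+\gamma_nGy)=-y+o_p(1),
\]
uniformly for $y$ in bounded sets. Write $\hat\beta_n=\beta_0+\gamma_nGy_n$. Theorem \ref{rate} gives $y_n=O_p(1)$, so feasibility gives $\|y_n\|_\infty\le1+o_p(1)$.

Fix $0<\theta<1$. With high probability, the point $\beta_0-\theta\gamma_nG\sigma$ is feasible, and its $d$ coordinates are positive for large $n$. Therefore
\[
\|\beta_0\|_1+\gamma_n\mu^Ty_n=\mathbf 1^T\hat\beta_n\le\|\hat\beta_n\|_1
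\le\|\beta_0-\theta\gamma_nG\sigma\|_1=\|\beta_0\|_1-\theta\gamma_n\|\mu\|_1,
\]
that is,
\[
\sum_{j=1}^d|\mu^j|(1+\sigma^jy_n^j)\le(1-\theta)\|\mu\|_1.
\]
The negative part of each summand is $o_p(1)$, and $\theta$ is arbitrary. Hence $y_n\to^p-\sigma$, and $\hat\beta_n^d/\gamma_n\to^p-(G\sigma)^d>c$. The index $d\notin T_0$ is thus selected with high probability.
\end{proof}

\begin{rem}\upshape
The example also meets the remaining conditions of \citet{fuji}, read as in Remark \ref{reading}. Since $Z$ takes finitely many values, Assumption \ref{reg} $(iv)$ holds uniformly over $\beta$ in any fixed $l_1$ ball. The information matrices are integrals of covariance matrices, and the Lindeberg condition follows from boundedness. If positive entries of $s_n^{(1)}$ and $s_n^{(2)}$ are wanted, add a large constant to all covariates and rescale $\lambda_0$; this changes neither $U_n$ nor $I_n$.

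Taking $c=1$, we see that Theorem 3.2 of that paper holds for all models with given $S$ and $\kappa$ exactly when $\kappa^2\ge2S$. Its Theorems 3.5 and 4.1 need the same correction of the threshold, because in the example the factor $1_{\{\hat T_n=T_0\}}$ vanishes with high probability.
\end{rem}

\section{Estimation of the cumulative baseline hazard function}
We return to the setting of Theorem \ref{normal} and put $h=\hat\beta_n^{(2)}-\beta_0$. The Breslow estimator and its counterpart at the true parameter are
\[
\hat\Lambda(t):=\int_0^t\frac{d\bar N(s)}{S_n^{(0)}(\hat\beta_n^{(2)},s)},\qquad
\tilde\Lambda(t):=\int_0^t\frac{d\bar N(s)}{S_n^{(0)}(\beta_0,s)}.
\]
Let $m=\inf_ts^{(0)}(t)/2$ and $R_n=\max\{S_n^{(0)}/n,\,m\}$. The martingale
\[
W_n(t):=n^{-1/2}\int_0^tR_n^{-1}\,d\bar M
\]
satisfies $\langle W_n\rangle(1)\le\Lambda_0(1)/m$. With high probability, $R_n=S_n^{(0)}/n$ on $[0,1]$ and $h$ is supported on $T_0$. We work on this event, on which $\tilde\Lambda=\Lambda_0+n^{-1/2}W_n$.

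Since the covariates are bounded, we have, uniformly in time as $\|h\|_1\to0$,
\[
d\hat\Lambda=\Bigl(\sum_iw_ie^{h^TZ_i}\Bigr)^{-1}d\tilde\Lambda
=\{1-h^T\bar Z+O(\|h\|_1^2)\}\,d\tilde\Lambda.
\]
By Assumption \ref{reg} and Doob's inequality, uniformly in $t$,
\[
\int_0^t\bar Z_{T_0}\,d\tilde\Lambda
=\int_0^t\bar Z_{T_0}\lambda_0\,ds+n^{-1/2}\int_0^t\bar Z_{T_0}\,dW_n
=\int_0^t\frac{s^{(1)}}{s^{(0)}}\lambda_0\,ds+o_p(1).
\]
As $\|h\|_1=O_p(n^{-1/2})$ and $\tilde\Lambda(1)\le1/m$, the process
\[
B_n(t):=\sqrt n\Bigl[\hat\Lambda(t)-\Lambda_0(t)
+(\hat\beta_n^{(2)}-\beta_0)_{T_0}^T\int_0^t\frac{s^{(1)}}{s^{(0)}}\lambda_0\,ds\Bigr]1_{\{\hat T_n=T_0\}}
\]
satisfies
\begin{equation}\label{breslow}
\sup_t|B_n(t)-W_n(t)|\to^p0.
\end{equation}

\begin{thm}
The vector $\sqrt n(\hat\beta_n^{(2)}-\beta_0)_{T_0}1_{\{\hat T_n=T_0\}}$ and the process $B_n$ converge jointly in distribution to independent limits. The limit of $B_n$ in $D[0,1]$ is a centered Gaussian martingale with variance function $\int_0^t\lambda_0(s)/s^{(0)}(s)\,ds$.
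\end{thm}
\begin{proof}
Apply Fact \ref{clt} to the vector $H_{ni}$ with components $(Z_i-\bar Z)_{T_0}$ and $R_n^{-1}$. The first diagonal block of the covariation was treated in Theorem \ref{normal}. The off-diagonal block is zero by \eqref{centre}. The last entry is
\[
\int_0^t\frac{S_n^{(0)}}{nR_n^2}\lambda_0\,ds\to^p\int_0^t\frac{\lambda_0}{s^{(0)}}\,ds.
\]
Hence $\sqrt n\,U_n(\beta_0)_{T_0}$ and $W_n$ converge jointly to independent Gaussian limits. Theorem \ref{normal} and \eqref{breslow} finish the proof.
\end{proof}

\end{document}
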